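# On a short proof of the approximation theorem for Matching Pursuit in quasi-incoherent dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gribonval and Vandergheynst proved that, in a quasi-incoherent dictionary, Matching Pursuit selects atoms of a best $m$-term approximant until its error is within an explicit factor of the best one, and they bounded the number of steps this takes. We give a short, self-contained proof. It uses one decomposition of the residual and its inner products with three vectors, and needs no pseudo-inverse, Neumann series or singular value estimate. Exact and approximate expansions are treated together. The penalty on the squared error drops from $1+4m$ to $1+3m$, and the coefficient $3$ is optimal.

**Key-words:** matching pursuit, greedy algorithm, coherence, Babel function, best $m$-term approximation.

## 1 Introduction

Let $\mathcal D=\{g_k\}$ be a *dictionary*, that is, a family of unit vectors called *atoms*, in a real or complex Hilbert space $\mathcal H$ of any dimension. Given $f\in\mathcal H$, the Matching Pursuit (MP) of Mallat and Zhang [9] selects atoms $g_{k_1},g_{k_2},\dots$ greedily and builds approximants $f_1,f_2,\dots$ from them. Its benchmark is the best $m$-term error
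$$\sigma_m:=\inf\{\operatorname{dist}(f,\mathcal V_I):\ \operatorname{card}(I)\le m\},$$
where $\mathcal V_I$ is the closed span of $\{g_k,\ k\in I\}$.

In a complete dictionary MP always converges (Jones [6]), but it can be slow even on a sum of two atoms (DeVore and Temlyakov [2]). Villemoes [12] obtained exponential convergence on sums of two Walsh wavelet packets. Building on Tropp's analysis of Orthogonal Matching Pursuit [10], Gribonval and Vandergheynst [5] then proved the three theorems below. In the first, $\mathbf D_I^\dagger$ is the pseudo-inverse of $\mathbf D_I:\boldsymbol c\mapsto\sum_{k\in I}c_kg_k$.

**Theorem 1** *Suppose that $\eta(I):=\sup_{j\notin I}\|\mathbf D_I^\dagger g_j\|_1<1$ and $f\in\mathcal V_I$. Then MP selects only indices in $I$. If $I$ is finite, $\|f-f_n\|$ tends to zero exponentially.*

The second gives an explicit condition and rate in terms of the *coherence* $\mu:=\sup_{k\ne l}|\langle g_k,g_l\rangle|$.

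**Theorem 2** *Suppose that $\operatorname{card}(I)=m<(1+1/\mu)/2$ and $f\in\mathcal V_I$. Then MP selects only indices in $I$, and*
$$\|f-f_n\|^2\le\big((1-1/m)(1+\mu)\big)^n\|f\|^2 .$$

The third applies to arbitrary $f$ and is the main result of [5]. We state it with the constants that our proof gives, writing $\ln^+=\max(\ln,0)$.

**Theorem 3** *Let $m<(1+1/\mu)/4$, and let $I$ index the atoms of a best $m$-term approximant to $f\in\mathcal H$. For every run of MP on $f$ there is a number $N_m$ such that*

1. $\|f-f_{N_m}\|\le\sqrt{1+3m}\;\sigma_m$;
2. *$k_n\in I$ for $1\le n\le N_m$;*
3. *if $\sigma_m>0$, then*
$$N_m\le 2+\frac{4m}{3}\,\ln^+\frac{\sigma_1^2}{m\sigma_m^2}.$$

When $\sigma_m=0$, the number $N_m$ may be infinite, as in [5], and item 1 then means that $f_n\to f$. The original statement has $1+4m$ in item 1. In item 3 it has $\ln\big(3\sigma_1^2/(m\sigma_m^2)\big)$, assumed positive. It therefore follows from Theorem 3.

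Like [5], we prove more general statements and then specialize them. Section 2 defines the algorithms and proves Theorem 1. Section 3 contains our only lemma and the induction based on it, which gives Theorem 2. Section 4 counts the steps and gives Theorem 3. Section 5 compares the argument with earlier ones.

The proof of Theorem 1 is Tropp's, written without matrices. It is included for completeness and is not used afterwards. The elementary estimates in our lemma also have precedents, notably in Donoho, Elad and Temlyakov [3], Livshitz [7], and DeVore and Temlyakov [2]. The simplification lies in how they are combined: a single bound on the largest coefficient of the residual controls both the atom selected and the energy removed.

## 2 Pursuits on "simple" functions

We first fix the family of algorithms, with the terminology of [5], and then treat functions in $\mathcal V_I$.

### 2.1 Matching Pursuit and its variants

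Let $0<\alpha\le1$, $f_0=0$ and $r_n=f-f_n$. At step $n+1$, a *Weak($\alpha$) General MP* selects an index $k_{n+1}$ such that
$$|\langle r_n,g_{k_{n+1}}\rangle|\ge\alpha\sup_k|\langle r_n,g_k\rangle|,\tag{1}$$
and chooses some $f_{n+1}\in\operatorname{span}(g_{k_1},\dots,g_{k_{n+1}})$. *Weak($\alpha$) MP* chooses $f_{n+1}=f_n+\langle r_n,g_{k_{n+1}}\rangle g_{k_{n+1}}$. *Weak($\alpha$) Orthogonal MP* (OMP) chooses the orthogonal projection of $f$ onto that span. The prefix is dropped when $\alpha=1$. If a residual vanishes, no more atoms are selected and all later residuals are zero.

For an index set $I$, always assumed nonempty, put
$$M_I(r):=\sup_{k\in I}|\langle r,g_k\rangle| .$$
By (1), an atom with $|\langle r_n,g_j\rangle|<\alpha M_I(r_n)$ cannot be selected at step $n+1$. By (1) and Pythagoras' theorem, Weak($\alpha$) MP satisfies
$$\|r_{n+1}\|^2\le\|r_n\|^2-\alpha^2M_I(r_n)^2.\tag{2}$$
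So does Weak($\alpha$) OMP, since its update is at least as close to $f$ as the MP update.

### 2.2 Stability and convergence

**Theorem 4** *Let $I$ be finite or infinite, $f\in\mathcal V_I$ and $\eta(I)<\alpha\le1$. Then Weak($\alpha$) General MP selects only indices in $I$.*

**Proof:** Suppose that $k_1,\dots,k_n\in I$ and $r_n\neq0$. Then $r_n\in\mathcal V_I$, so $M_I(r_n)>0$. For $j\notin I$, the orthogonal projection of $g_j$ onto $\mathcal V_I$ is $\sum_{k\in I}x_kg_k$ with $\boldsymbol x=\mathbf D_I^\dagger g_j$. Hence
$$|\langle r_n,g_j\rangle|=\Big|\Big\langle r_n,\sum_{k\in I}x_kg_k\Big\rangle\Big|\le\eta(I)M_I(r_n)<\alpha M_I(r_n),$$
and $k_{n+1}\in I$. ∎

If $I$ is finite, $M_I$ is a norm on the finite dimensional space $\mathcal V_I$, so $M_I\ge\delta\|\cdot\|$ there for some $\delta>0$. Then (2) gives $\|r_{n+1}\|^2\le(1-\alpha^2\delta^2)\|r_n\|^2$, and Theorem 1 follows.

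## 3 MP under quasi-incoherence

We now obtain explicit estimates, and we no longer require $f$ to lie in $\mathcal V_I$.

### 3.1 The Babel function

**Definition 1** (Tropp [10]) *The Babel function of $\mathcal D$ is given by $\mu_1(0):=0$ and*
$$\mu_1(m):=\sup_{\operatorname{card}(I)\le m}\ \sup_{j\notin I}\ \sum_{k\in I}|\langle g_k,g_j\rangle| .$$

Clearly $\mu_1(m)\le m\mu$. For a fixed $m\ge1$ we abbreviate
$$a:=1-\mu_1(m-1),\qquad b:=\mu_1(m).$$
The hypothesis $\mu_1(m-1)+\mu_1(m)<1$ of [5] then reads $b<a$.

### 3.2 Correct atoms and rate of convergence

**Theorem 5** *Assume that $b<a$, $\ b/a<\alpha\le1$ and $\operatorname{card}(I)\le m$. Run a Weak($\alpha$) General MP on any $f\in\mathcal H$, and set*
$$\sigma:=\operatorname{dist}(f,\mathcal V_I),\qquad E_n:=\|r_n\|^2-\sigma^2,\qquad\lambda:=\frac{ma}{(\alpha a-b)^2}.$$
*Let $N$ be the first $n\ge0$ with $\|r_n\|^2\le(1+\lambda)\sigma^2$, or $N=\infty$ if there is none. Then, for $0\le n<N$:*

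1. $k_{n+1}\in I$;
2. *for Weak($\alpha$) MP and OMP, $\ E_{n+1}\le(1-\alpha^2a/m)\,E_n$.*

Both items come from the following lemma.

**Lemma 1** *Let $a>0$ and $\operatorname{card}(I)\le m$. Let $r\in\mathcal H$ be at distance $\sigma$ from $\mathcal V_I$, and let $M=M_I(r)$. Then*
$$|\langle r,g_j\rangle|\le\frac ba\,M+\sigma\qquad(j\notin I),\tag{3}$$
$$\|r\|^2\le\frac ma\,M^2+\sigma^2.\tag{4}$$

**Proof:** Write
$$r=\sum_{k\in I}c_kg_k+e,\qquad e\perp\mathcal V_I,\quad\|e\|=\sigma,$$
and let $t=|c_l|$ be the largest of the $|c_k|$. Take the inner product of this identity with $g_l$, with $g_j$, and with $r$. Since $\langle e,g_l\rangle=0$ and $\langle e,r\rangle=\sigma^2$, we get
$$
\begin{aligned}
M\ge|\langle r,g_l\rangle|&\ge t-\mu_1(m-1)\,t=at,\\
|\langle r,g_j\rangle|&\le bt+\sigma,\\
\|r\|^2&\le mtM+\sigma^2 .
\end{aligned}
$$
The first line says that $t\le M/a$. Substitute this in the other two. ∎

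**Proof:** (of Theorem 5) Let $n<N$, and assume by induction that $k_1,\dots,k_n\in I$. Then $f_n\in\mathcal V_I$, so $r_n$ is at distance $\sigma$ from $\mathcal V_I$. With $M=M_I(r_n)$, inequality (4) and the definition of $N$ give
$$\frac ma\,M^2\ge E_n>\lambda\sigma^2,\qquad\text{hence}\qquad\sigma<\Big(\alpha-\frac ba\Big)M .$$
By (3), every $j\notin I$ has $|\langle r_n,g_j\rangle|<\alpha M$, so $k_{n+1}\in I$. For Weak($\alpha$) MP and OMP, (2) gives $E_{n+1}\le E_n-\alpha^2M^2\le(1-\alpha^2a/m)E_n$. ∎

### 3.3 Exact expansions and the coherence

If $f\in\mathcal V_I$, then $\sigma=0$ and $N$ is the time, possibly infinite, at which the residual vanishes. Thus all selected indices lie in $I$, and Weak($\alpha$) MP and OMP satisfy
$$\|r_n\|^2\le(1-\alpha^2a/m)^n\|f\|^2\qquad(n\ge0).$$
This is [5, Theorem 5]. If $m<(1+1/\mu)/2$, then $b\le m\mu<1-(m-1)\mu\le a$ and $1-a/m\le(1-1/m)(1+\mu)$. Taking $\alpha=1$ proves Theorem 2.

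## 4 MP and best $m$-term approximation

From now on $\alpha=1$, so that
$$\lambda=\frac{m\,(1-\mu_1(m-1))}{[1-\mu_1(m-1)-\mu_1(m)]^2}\ \ge\ \frac ma\ \ge\ m .$$

### 4.1 Robustness

If $I$ indexes a best $m$-term approximant, then $\sigma=\sigma_m$. In that case $N$ is the number $N_m$ of [5], and item 1 of Theorem 5 is the robustness theorem [5, Theorem 6]. Since $I$ is arbitrary in Theorem 5, near best approximants are covered too, with their error $(1+\epsilon)\sigma_m$ in place of $\sigma_m$. The same is true of the next result.

### 4.2 Number of steps

**Theorem 6** *In the setting of Theorem 5, let the algorithm be MP and let $\sigma>0$. If $\sigma_1^2\le m\sigma^2$, then $N\le1$. Otherwise*
$$N\le2+\frac ma\,\ln\frac{\sigma_1^2}{m\sigma^2}.$$

**Proof:** The first step of MP is optimal: $\|r_1\|^2=\|f\|^2-\sup_k|\langle f,g_k\rangle|^2=\sigma_1^2$. By Theorem 5, every integer $n$ with $1\le n<N$ therefore satisfies
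$$m\sigma^2\le\lambda\sigma^2<E_n\le(1-a/m)^{n-1}E_1\le e^{-(n-1)a/m}\,\sigma_1^2 .$$
In the first case there is no such $n$. In the second, every such $n$ is less than $1+\frac ma\ln\frac{\sigma_1^2}{m\sigma^2}$. ∎

We can now derive Theorem 3. Its hypothesis is $(4m-1)\mu<1$, which gives
$$a\ge1-(m-1)\mu>3/4\qquad\text{and}\qquad a>3m\mu\ge3b .$$
Hence $m/a\le4m/3$ and $\lambda\le ma/(2a/3)^2=9m/(4a)\le3m$. Take $N_m=N$. Item 3 follows from Theorem 6, item 2 from Theorem 5, and item 1 from the definition of $N$. If $N=\infty$, then $\sigma_m=0$ and $f_n\to f$ by Section 3.3. This completes the proof.

### 4.3 Comments on the bounds

With $\sigma=\sigma_m$, Theorem 6 contains all the upper bounds of [5, Theorem 7] and removes a factor $3$ from the logarithm. That statement also displays the lower bound $2\le N_m$ when $m\ge 2$ and $\sigma_m^2\le3\sigma_1^2/m$. This comes from a case distinction in its proof, plays no role in Theorem 3, and does not hold in general. For an orthonormal basis, $f=g_1+g_2+g_3$ and $m=2$, one has $\sigma_1^2=2$, $\sigma_2^2=1$, $\lambda=2$ and $N_2=0$.

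The coefficient $3$ in Theorem 3 cannot be lowered. Let $0<\mu<1/(4m-1)$, and take as dictionary unit vectors $g_0,\dots,g_m\in\mathbb R^{m+1}$ with all pairwise inner products equal to $-\mu$. These exist because $m\mu<1$. Put
$$f=g_1+\dots+g_m-xg_0,\qquad x=\frac{1-(2m-1)\mu}{1-\mu}\in(0,1].$$
By symmetry, each atom is at the same distance $d\le1$ from the span of the others. Omitting $g_0$ costs an error $xd$, and omitting any other atom costs $d$. So $I=\{1,\dots,m\}$ is optimal and $\sigma_m\le x$.

All the numbers $|\langle f,g_k\rangle|$ equal $m\mu+x$, so MP may select $g_0$ first. Item 2 then forces $N_m=0$, while
$$\frac{\|f\|^2}{\sigma_m^2}\ge\frac{(m+x)(m\mu+x)}{x^2}\ \longrightarrow\ 3m-\frac m{4m-1}\qquad\text{as }\mu\uparrow\frac1{4m-1}.$$
Thus for no $m$ can $1+3m$ be replaced by $3m-1/2$.

## 5 Connection with earlier proofs

The proof of Theorem 3 in [5] treats selection and decay by separate methods.

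- For selection, it bounds a ratio of correlations by an operator norm involving $\mathbf D_I^\dagger$. It then quotes Tropp's estimate $\eta(I)\le b/a$, which is proved by a Neumann series.
- For the energy, it combines the DeVore–Temlyakov inequality, a comparison of the $\ell^1$ and $\ell^2$ norms, and a quoted Gershgorin bound on the smallest singular value of $\mathbf D_I$ [5, Lemmas 1 and 2].
- For the number of steps, it iterates the decay and then compares the stopping times and penalty factors at different orders $k<m$ [5, Lemmas 3–5].

The same two matrix estimates underlie later work such as [1]. Here the three inner products of Lemma 1 replace the first two items, including the results they quote. The comparison of orders is replaced by the identity $\|r_1\|=\sigma_1$.

Testing the residual against the atom with the largest coefficient is a known way to prove correct selection. It is used for OMP by Donoho, Elad and Temlyakov [3], by Foucart and Rauhut [4, Chapter 5], and recently by Makurin, Malykhin, Ryutin and Temlyakov [8]. In matrix terms, $t\le M/a$ is the classical bound on the inverse of a diagonally dominant matrix [11].

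The closest precedent for MP is Livshitz [7, Lemma 2], which has our first two estimates under a stronger, global bound on the cumulative coherence. That paper aims at polynomial rates, and it passes from coefficients to the norm of the residual through a separate $\ell^2$ inequality [7, Lemma 1]. Our third estimate is the computation of DeVore and Temlyakov [2], with the orthogonal part $e$ kept.

The step we have not seen in earlier treatments of this theorem is to substitute $t\le M/a$ in the third estimate as well as in the second. This makes any $\ell^2$ bound on the coefficients unnecessary, and it gives the same constant $m/a$ as the singular value argument.

## 6 Conclusions

In a quasi-incoherent dictionary, the correct selection of atoms, the exponential decay and the bound on the number of steps all follow from inequalities (3) and (4). These need only an orthogonal decomposition and the triangle and Cauchy–Schwarz inequalities. The resulting penalty $1+3m$ is optimal up to an additive constant. We make no such claim for the bound on the number of steps.
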